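# Feasible Sets of Hinge Exact Penalty Methods with Weakly-Convex Constraints and Slack Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Global guarantees for penalty methods usually assume that the subgradients of the penalty are bounded away from zero at infeasible points. A failure of this regularity condition might be repairable by choosing other constraint functions or adding slack variables. We determine exactly when it is. A compact feasible set of positive reach has a regular weakly convex reformulation that preserves approximate Karush-Kuhn-Tucker (KKT) points **if and only if it is homotopy equivalent to an infranilmanifold**. Bounded slack variables suffice if and only if the set is contractible. For example, a disk with one obstacle can be reformulated, while a disk with two obstacles cannot, with any number of slack variables. Unit-norm and orthogonality constraints in dimension at least three cannot be reformulated either.

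## 1 Introduction

We study the feasible set $K$ of the problem

$$\min_x F(x)\quad\text{s.t.}\quad h_k(x)\le 0,\quad k=1,\dots,m,\tag{1}$$

where $F$ and the $h_k$ are Lipschitz and weakly convex. Such problems arise in fair learning, continual learning and learning with normalized weights.

Yang et al. (2026) solve (1) by minimizing $F+\beta P$, where $P=\frac1m\sum_k[h_k]_+$ is the hinge penalty. Their theory allows a constant $\beta$ and an arbitrary initial point. It rests on the assumption that, for some $\delta>0$,

$$\operatorname{dist}(0,\partial P(z))\ge\delta\quad\text{whenever }P(z)>0.\tag{R}$$

Condition (R) concerns the description of $K$, which the modeler is free to change. For instance, no description of the unit circle in $\mathbb R^2$ satisfies (R). But with one slack variable $s$, the constraint

$$\|x-(\cos s,\sin s)\|\le0\tag{2}$$

satisfies (R) with $\delta=1$.

Slack variables carry a risk. Yang et al. point out that squared slack variables can create KKT points that are not KKT points of (1). Reformulation (2) has no such defect. Together these observations suggest a question: *which feasible sets can be made to satisfy (R), by any choice of constraints and slack variables, without creating spurious approximate KKT points?*

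**Table 1: Comparison with earlier structural results.**

| Reference | Setting | Conclusion |
|---|---|---|
| Cacciatori & Pigola (2016) | submersions from compact aspherical manifolds | an obstruction on the target |
| Levin et al. (2025) | a given smooth lift | pointwise criteria for preserving stationarity |
| Boumal et al. (2026) | smooth globally Polyak–Łojasiewicz functions on $\mathbb R^n$ | solution sets are the contractible manifolds |
| This paper | non-smooth penalties, any slack variables, approximate KKT points | feasible sets are the homotopy infranilmanifolds |

We give a complete answer for compact sets of positive reach. Our contributions are as follows.

- We show that a reformulation forces $K$ to be aspherical, with a fundamental group of polynomial growth. The degree of growth is a lower bound on the number of slack variables. The result also covers the regularity conditions of squared-hinge and quadratic penalty methods.
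- We prove that there is no other obstruction. For every such $K$ we construct a single Lipschitz, weakly convex constraint that satisfies (R) and increases KKT residuals by at most a constant factor.
- We apply the classification to orthogonality, phase, obstacle and non-forgetting constraints.

## 2 Related Work

Global conditions of type (R) are used for equality constraints by Alacaoglu & Wright (2024) and for smooth inequalities by Li et al. (2024). Chen et al. (2025) improve the complexity of penalty methods under related assumptions. Liu & Xu (2025) note that (R) is restrictive and use a Slater-type condition instead. Zuo et al. (2026) compare several regularity conditions, for a given system and for its linear slack reformulation. These works do not ask which sets admit a regular description.

The closest structural result is due to Boumal et al. (2026), with an extension by Sontag (2026). They show that the solution sets of smooth globally Polyak–Łojasiewicz functions on Euclidean spaces are, up to diffeomorphism, the contractible manifolds. The contractibility in our Lemma 3.2 is the non-smooth analogue of their necessary condition. Our problem is to identify the projections of these contractible sets that preserve approximate stationarity. Levin et al. (2025) characterize when a given smooth lift preserves exact stationarity at a point. Our obstructions are global and apply to all lifts at once.

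Several ideas in the proofs are classical. Gottlieb (1986) and Cacciatori & Pigola (2016) use fibrations to show that certain maps must have singularities. Our homology argument goes back to Serre (1951), and our counting argument is of the type in Milnor (1968). The construction uses the rescaled nilpotent metrics of Gromov (1978), the multi-scale embedding of Assouad (1983), and the recognition of disk bundles as in Mazur (1963). To our knowledge, the classification is new, as is the construction of a penalty without infeasible stationary points around such an embedding.

## 3 Notations and Preliminaries

We write $\partial$ for the Fréchet subdifferential, $\mathcal N_K(x)$ for the Fréchet normal cone, and $\mathbb B$ for a closed unit ball. A function $Q$ is $\rho$-weakly convex if $Q+\frac\rho2\|\cdot\|^2$ is convex. The sum rule holds for finite weakly convex functions. A convex Lipschitz function of a map with Lipschitz Jacobian is weakly convex.

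**Definition 3.1.** A *regular penalty* is a weakly convex function $P:\mathbb R^n\to[0,\infty)$ that satisfies (R).

A regular penalty is the hinge penalty of the single constraint $P\le0$. So the number of constraints plays no role.

**Lemma 3.2.** *The zero set $E$ of a regular penalty is nonempty and contractible. For $z\in E$,*
$$\mathcal N_E(z)\cap\delta\mathbb B\subset\partial P(z)\subset\mathcal N_E(z).$$

The proof is in Appendix A. By the lemma, $\mathcal N_E(z)=\mathbb R_+\partial P(z)$. For a hinge penalty this is the cone generated by the subgradients of the active constraints. The KKT residual of a feasible point is therefore $\operatorname{dist}(0,\partial F+\mathcal N_E)$.

**Assumption 3.3.** The set $K\subset\mathbb R^d$ is nonempty and compact, and has reach at least $r>0$. That is, every point at distance less than $r$ from $K$ has a unique nearest point in $K$.

This is a local regularity requirement. It holds for compact convex sets and for compact smooth submanifolds, with or without boundary. We use the following facts about closed sets of reach at least $r$ (Federer, 1959, Theorems 4.8 and 4.18). First,

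$$\langle n,y-x\rangle\le\frac{\|n\|}{2r}\|y-x\|^2\qquad(x,y\in K,\ n\in\mathcal N_K(x)).\tag{3}$$

Tangent cones are convex and polar to the normal cones. The open $r$-neighborhood of $K$ is a union of normal segments, along which it deformation retracts to $K$. On this neighborhood, the distance function is $C^1$ outside $K$. The nearest-point map is $4$-Lipschitz within distance $3r/4$. Finally, a closed set has reach at least $r$ if and only if, for all of its points $x,y$, the vector $y-x$ is within $\|y-x\|^2/(2r)$ of the tangent cone at $x$.

**Definition 3.4.** A *reformulation* of $K$ with $N\ge0$ slack variables is a regular penalty $P(z)$, where $z=(x,s)\in\mathbb R^d\times\mathbb R^N$, whose zero set $E$ projects onto $K$.

- It is *faithful* if there is $C$ such that, for all $z=(x,s)\in E$ and $v\in\mathbb R^d$,
$$\operatorname{dist}(v,\mathcal N_K(x))\le C\operatorname{dist}((v,0),\mathcal N_E(z)).$$
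- It is *weakly faithful* if there is $\eta>0$ with the following property. Whenever $z=(x,s)\in E$, $\|v\|=1$ and $\operatorname{dist}((v,0),\mathcal N_E(z))\le\eta$, some $\bar x\in K$ satisfies
$$\|\bar x-x\|\le r/16,\qquad\operatorname{dist}(v,\mathcal N_K(\bar x))\le1/2.$$

**Remark.** Take $v\in-\partial F(x)$. Faithfulness then says that a feasible $\epsilon$-KKT point of the reformulated problem gives a $C\epsilon$-KKT point of (1), for every objective $F(x)$. Guarantees for the reformulation thus transfer to (1) with the same order in $\epsilon$. Weak faithfulness asks much less: a nearly KKT point of one fixed accuracy, for linear objectives only.

A path-connected space is *aspherical* if its universal cover is contractible. A finitely generated group has *polynomial growth* if the number of elements of word length at most $k$ is bounded by a polynomial in $k$.

An *infranilmanifold* is a closed manifold $M=\Gamma\backslash G$. Here $G$ is a connected, simply connected nilpotent Lie group, and $\Gamma$ is a discrete, cocompact, torsion-free subgroup of $G\rtimes\mathcal C$ for a compact group $\mathcal C$ of automorphisms. Examples are a point, tori, the Klein bottle and compact quotients of the Heisenberg group. We use four published results.

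- **(T1)** A finitely generated group of polynomial growth is virtually nilpotent, meaning that it has a nilpotent subgroup of finite index (Gromov, 1981).
- **(T2)** Infranilmanifolds are aspherical, and $\Gamma\cap G$ is cocompact in $G$. Their fundamental groups are exactly the finitely generated, torsion-free, virtually nilpotent groups (see Dekimpe, 1996).
- **(T3)** These groups have trivial Whitehead group (Farrell & Hsiang, 1981).
- **(T4)** A compact smooth h-cobordism of dimension at least six, whose fundamental group has trivial Whitehead group, is a product (the s-cobordism theorem; see Kervaire, 1965).

Other standard facts from algebraic topology can be found in Hatcher (2002).

## 4 A Classification of Feasible Sets and Its Obstructions

**Theorem 4.1.** *Under Assumption 3.3, the following are equivalent.*

*(a) $K$ has a faithful reformulation with $P$ Lipschitz.*

*(b) $K$ has a weakly faithful reformulation.*

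*(c) $K$ is path-connected and aspherical, and $\pi_1(K)$ has polynomial growth.*

*(d) $K$ is homotopy equivalent to an infranilmanifold.*

*If (b) holds with $N$ slack variables, then the growth of $\pi_1(K)$ is $O(k^N)$. The set $E$ in (a) or (b) can be chosen bounded if and only if $K$ is contractible.*

*Proof.* For (a)⇒(b), take $\eta=1/(2C)$ and $\bar x=x$. We now prove (b)⇒(c)⇒(d). Section 5 proves (d)⇒(a), with $E$ bounded when $K$ is contractible.

Assume (b), with $\eta\le1$ and $P$ being $\rho$-weakly convex, $\rho>0$.

**Step 1: localized penalties.** For $y\in K$, define

$$P_y(z)=\frac2\delta P(z)+\big[\|x-y\|-r/4\big]_+ .$$

Its zero set $E_y=\{z\in E:\|x-y\|\le r/4\}$ is nonempty. We claim that

$$\operatorname{dist}(0,\partial P_y(z))\ge\eta\quad\text{whenever }0<P_y(z)\le r/4.\tag{4}$$

If $P(z)>0$, the distance is at least $2-1=1$. Otherwise $t=\|x-y\|$ lies in $(r/4,r/2]$. With $v=(y-x)/t$, we have $\partial P_y(z)\subset\mathcal N_E(z)-(v,0)$.

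If (4) fails, weak faithfulness gives $\bar x\in K$ with $\|\bar x-x\|\le r/16$ and $\operatorname{dist}(v,\mathcal N_K(\bar x))\le1/2$. For any $n\in\mathcal N_K(\bar x)$, inequality (3) gives

$$t\langle n,v\rangle=\langle n,y-\bar x\rangle+\langle n,\bar x-x\rangle\le\|n\|\Big(\frac{(t+r/16)^2}{2r}+\frac r{16}\Big)\le\frac{t\|n\|}2 .$$

The last inequality holds at $t=r/4$ and $t=r/2$, and hence in between by convexity. Thus $\|v-n\|^2\ge1-\|n\|+\|n\|^2\ge3/4$, a contradiction.

**Step 2: a proximal transport map.** Put $\theta=\delta/(4\rho)$, $\alpha=\min\{r/4,\theta\eta^2/4\}$ and $\ell=\sqrt{2\theta\alpha}$. Define

$$\Lambda(z,y)=\arg\min_w\Big\{P_y(w)+\frac1{2\theta}\|w-z\|^2\Big\}.$$

The objective is uniformly strongly convex, so $\Lambda$ is jointly continuous. Also $\Lambda(z,y)=z$ for $z\in E_y$.

Suppose that $P_y(z)\le\alpha$ or $\operatorname{dist}(z,E_y)\le\ell$. Then the minimum value is at most $\alpha$. So $w=\Lambda(z,y)$ satisfies $P_y(w)\le r/4$ and $\|w-z\|\le\ell$. The vector $(z-w)/\theta\in\partial P_y(w)$ has norm at most $\ell/\theta<\eta$, so (4) forces $w\in E_y$. This proves two statements.

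1. If $z\in E_{y'}$ and $\|y-y'\|\le\alpha$, then $\Lambda(z,y)\in E_y$ and $\|\Lambda(z,y)-z\|\le\ell$.
2. The map $\Lambda(\cdot,y)$ retracts the $\ell$-neighborhood of $E_y$ onto $E_y$.

By statement 2, $E_y$ is a retract of an open subset of $\mathbb R^{d+N}$, so it has no homology above degree $d+N$. Retracting a segment also shows that points in different path components of $E_y$ are more than $2\ell$ apart.

**Step 3: a fibration with contractible total space.** Let $X=\{(y,z):y\in K,\ z\in E_y\}$, and let $q:X\to K$ be the surjection $q(y,z)=y$.

The map $q$ is a Serre fibration. Indeed, let $H(u,t)$ be a homotopy of maps from a cube to $K$, with a given lift at $t=0$. Subdivide time so that $\|H(u,t)-H(u,t_i)\|\le\alpha$ on each $[t_i,t_{i+1}]$. By statement 1, the lift extends by
$$z(u,t)=\Lambda\big(z(u,t_i),H(u,t)\big).$$

The space $X$ is contractible. To see this, take $(y,z)\in X$ and $t\in[0,1]$. Let $y_t$ be the point of $K$ nearest to $c=x+t(y-x)$, and put $n=c-y_t$. Then $\|n\|\le\|c-y\|\le(1-t)r$. By (3),

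$$t^2\|y-x\|^2=\|n+y_t-x\|^2\ge\Big(1-\frac{\|n\|}r\Big)\|y_t-x\|^2\ge t\|y_t-x\|^2 .$$

Hence $(y_t,z)\in X$. This deforms $X$ onto $\{(x,z):z\in E\}$, which is contractible by Lemma 3.2. In particular, $K$ is path-connected.

**Step 4: asphericity.** Since $X$ is contractible, $q$ lifts to a Serre fibration $X\to\tilde K$ over the universal cover. Its fiber $Y$ is a union of path components of some $E_y$. The homotopy exact sequence shows that $Y$ is path-connected.

Both $Y$ and $\tilde K$ have homology in only finitely many degrees. For $Y$ this follows from Step 2. For $\tilde K$ it holds because $K$ is a deformation retract of an open subset of $\mathbb R^d$.

Fix a field. Let $i$ and $j$ be the top degrees in which $\tilde K$ and $Y$ have nonzero homology over that field. In the Serre spectral sequence, no nonzero differential enters or leaves the corner term $H_i(\tilde K)\otimes H_j(Y)$. So $H_{i+j}(X)\ne0$, which forces $i=j=0$.

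Thus $\tilde K$ is acyclic over every field, and hence over $\mathbb Z$. It is simply connected and has the homotopy type of a CW complex, so it is contractible.

**Step 5: growth.** The group $\Gamma=\pi_1(K,y)$ is finitely generated, because $K$ is a compact neighborhood retract. Choose loops representing a finite symmetric generating set. For some $b$, each loop can be cut into at most $b$ arcs of diameter at most $\alpha$.

Fix $z_0\in E_y$. By statement 1, a word of length at most $k$ has a lift that starts at $z_0$ and ends in $E_y$ within distance $kb\ell$ of $z_0$. Lifts of distinct group elements end in distinct path components of $E_y$. Otherwise we could join their endpoints in $E_y$ and obtain a loop in $X$ whose projection is not null-homotopic.

The endpoints are therefore more than $2\ell$ apart. Their $x$-coordinates lie in a ball of radius $r/4$, and their $s$-coordinates lie in a ball of radius $kb\ell$ in $\mathbb R^N$. A volume comparison bounds their number by $O(k^N)$. This proves (c). If $E$ is bounded, the same comparison shows that $\Gamma$ is finite.

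**Step 6: from (c) to (d).** The fundamental group of a finite-dimensional aspherical complex is torsion-free. By (T1) and (T2), $\Gamma$ is therefore the fundamental group of an infranilmanifold $M$. Both $K$ and $M$ are aspherical, so they are homotopy equivalent. If $\Gamma$ is finite, it is trivial, and $K$ is contractible. ∎

The negative half of the theorem can be stated directly for the penalty function.

**Corollary 4.2.** *Suppose that $K$ satisfies Assumption 3.3 but not (d). Take any reformulation, any $\beta\ge1/\delta$ and any $\epsilon>0$. Then there are a unit vector $v$ and a feasible point $(x,s)$ that is $\epsilon$-stationary for $-\langle v,x\rangle+\beta P(x,s)$, such that*
$$\operatorname{dist}(v,\mathcal N_K(\bar x))>1/2\quad\text{for all }\bar x\in K\text{ with }\|\bar x-x\|\le r/16 .$$

*Proof.* Weak faithfulness fails for $\eta=\epsilon$, which gives $v$ and $z=(x,s)$. The projection of $(v,0)$ onto $\mathcal N_E(z)$ has norm at most one. By Lemma 3.2 it belongs to $\beta\partial P(z)$. ∎

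### 4.1 Other penalties covered by the theorem

Let $H$ be a constraint map with Lipschitz Jacobian. The squared-hinge analysis of Li et al. (2024) assumes
$$\|\nabla H^\top[H]_+\|\ge\delta\|[H]_+\| .$$
When this holds everywhere, $\|[H]_+\|$ is a regular penalty. Likewise, the condition $\|\nabla H^\top H\|\ge\delta\|H\|$ of Alacaoglu & Wright (2024), imposed everywhere, makes $\|H\|$ a regular penalty.

The implication (b)⇒(d) does not require $P$ to be Lipschitz. It therefore applies to both conditions, including for quadratic constraints.

### 4.2 The local version of (R)

Fix a smooth function $\phi_r:[0,\infty)\to[0,\infty)$ with $0\le\phi_r'\le1$, which is the identity on $[0,r/4]$ and constant on $[r/2,\infty)$.

**Lemma 4.3.** *If $W$ is closed and has reach at least $r$, then $\phi_r(\operatorname{dist}(\cdot,W))$ is Lipschitz and weakly convex.*

The proof is in Appendix A. This function has unit gradient wherever its value lies in $(0,r/4]$. Yang et al. (2026) suggest requiring (R) only at points of small violation. Every set in Assumption 3.3 has a description with that weaker property. The obstructions in Theorem 4.1 thus come from requiring (R) at all infeasible points.

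## 5 Constructing Faithful Reformulations

Call a compact set $K$ *liftable* if it has a reformulation with $P$ Lipschitz and a constant $C$ such that

$$\text{for all }z=(x,s)\in E\text{ and }y\in K,\text{ some }z'=(y,s')\in E\text{ has }\|z'-z\|\le C\|y-x\|.\tag{5}$$

**Lemma 5.1.** *Under Assumption 3.3, property (5) implies faithfulness.*

*Proof.* Write $(v,0)=n+e$ with $n\in\mathcal N_E(z)$. As $y\to x$ in $K$,
$$\langle v,y-x\rangle=\langle n+e,z'-z\rangle\le(\|e\|+o(1))\,C\|y-x\| .$$
So $\langle v,u\rangle\le C\|e\|\|u\|$ for every vector $u$ tangent to $K$ at $x$. Let $u$ be the projection of $v$ onto the tangent cone. Then $\langle v,u\rangle=\|u\|^2$ and $\|u\|=\operatorname{dist}(v,\mathcal N_K(x))$, which gives the claim. ∎

Three operations preserve liftability.

**Lemma 5.2.** *Let $K'\subset\mathbb R^D$ be liftable. Then the following sets are liftable.*

*(i) The product of $K'$ with a closed unit ball.*

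*(ii) The image $\psi(K')$, where $\psi$ is smooth, compactly supported, and bi-Lipschitz on $K'$.*

*(iii) The set $K'\cap Q^{-1}(0)$, where $Q\ge0$ is Lipschitz and weakly convex and has the following property. At each $u\in K'$ with $Q(u)>0$, the function $Q$ is differentiable, and there is a unit vector $e$ with $\langle\nabla Q(u),e\rangle\le-1$ and $u+te\in K'$ for all small $t>0$.*

*Each operation preserves boundedness of $E$.*

*Proof.* Let $P(u,s)$ be the penalty for $K'$. We use, respectively,

$$P(u,s)+[\|\nu\|-1]_+,\qquad AP(u,s)+\|x-\psi(u)\|,\qquad AP(u,s)+Q(u).$$

In (i), $\nu$ is the new coordinate. In (ii), $(u,s)$ become the slack variables. All three functions are Lipschitz and weakly convex, and their zero sets inherit (5) and boundedness. It remains to check (R), which is immediate in (i).

In (ii) and (iii), choose $A$ so that $A\delta$ exceeds the Lipschitz constant of the second term by one. Then (R) holds wherever $P>0$.

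Suppose now that $P=0$ and the second term is positive. In (ii), the $x$-component of every subgradient is a unit vector. In (iii), property (5) gives points $z_t\in E$ above $u+te$ with $\|z_t-z\|\le Ct$. Every subgradient has the form $\zeta=n+(\nabla Q(u),0)$ with $n\in\mathcal N_E(z)$. Hence $\langle\zeta,z_t-z\rangle\le-t+o(t)$, and $\|\zeta\|\ge1/C$. ∎

The main step extends the helix (2) from the circle to all infranilmanifolds.

**Proposition 5.3.** *Every infranilmanifold smoothly embedded in a Euclidean space is liftable.*

The proof is in Appendix B. It embeds $G$ in a Euclidean space as a sum of oscillations at geometrically increasing scales. The penalty then leads any point to the embedded group, one scale at a time.

The next lemma, proved in Appendix A, passes from $M$ to any set with its homotopy type.

**Lemma 5.4.** *Let $K$ satisfy Assumption 3.3 and be homotopy equivalent to an infranilmanifold $M$. For large $D$, regard $K$ as a subset of $\mathbb R^D$. There is a compact smooth domain $B\supset K$ with the following properties.*

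- *Every point of $B$ is at distance less than $r/4$ from $K$, and the segment to its nearest point in $K$ lies in $B$.*
- *$B$ is diffeomorphic to the closed normal disk bundle of an embedding $M\subset\mathbb R^D$.*

*Proof of (d)⇒(a) in Theorem 4.1.* Take $M\subset\mathbb R^D$ and $B$ from Lemma 5.4. By Proposition 5.3 and operation (i), $M\times\mathbb B$ is liftable, where $\mathbb B$ is the unit ball of $\mathbb R^D$.

Let $\Pi(u)$ be the orthogonal projection onto the tangent space of $M$ at $u$. Extend $(u,\nu)\mapsto\Pi(u)\nu$ from $M\times\mathbb B$ to a smooth compactly supported map, and let $Q$ be its norm. Moving $\nu$ in the direction $-\Pi(u)\nu$ stays in $\mathbb B$ and decreases $Q$ at unit rate. By (iii), the normal disk bundle
$$\{(u,\nu)\in M\times\mathbb B:\Pi(u)\nu=0\}$$
is liftable.

The diffeomorphism from this compact bundle to $B$ is bi-Lipschitz and extends to a smooth compactly supported map. By (ii), $B$ is liftable.

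Now apply (iii) to $B$ with $Q=\phi_r(\operatorname{dist}(\cdot,K))$, moving toward the nearest point of $K$. This shows that $K\subset\mathbb R^D$ is liftable. Treat the last $D-d$ coordinates as slack variables and apply Lemma 5.1 to obtain (a).

If $K$ is contractible, take $M=\{u_0\}$ with penalty $\|u-u_0\|$. Every step then keeps $E$ bounded. ∎

## 6 Applications in Machine Learning

### 6.1 Orthogonality and phase constraints

Let $K=\{X\in\mathbb R^{n\times k}:X^\top X=I\}$ with $n\ge3$ and $1\le k\le n$. The case $k=1$ is a unit-norm constraint.

If $k=n$, the set is disconnected. Otherwise it is a closed manifold of positive dimension with finite fundamental group, so it is not aspherical. In both cases no weakly faithful reformulation exists.

A tolerance does not help. For $0<\kappa<1$, the smooth domain $\|X^\top X-I\|_F\le\kappa$ deformation retracts to $K$ by the polar decomposition.

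By contrast, $n$ phase constraints $\|x_j\|=1$ with $x_j\in\mathbb R^2$ define a torus. The sum of $n$ copies of (2) is a faithful reformulation with $n$ slack variables. Since $\mathbb Z^n$ has growth of order $k^n$, no weakly faithful reformulation uses fewer.

### 6.2 Obstacle constraints

Remove $j\ge1$ open balls from a closed ball in $\mathbb R^d$, $d\ge2$, with their closures disjoint and contained in its interior. The result is homotopy equivalent to a wedge of $j$ spheres of dimension $d-1$.

For $d\ge3$ it is not aspherical. For $d=2$ its fundamental group is free of rank $j$, and has exponential growth when $j\ge2$. A faithful reformulation therefore exists **only for one obstacle in the plane**, and in that case $E$ must be unbounded.

### 6.3 Continual learning with non-forgetting constraints

Consider a fully connected network with at least one hidden layer. Impose $\|w\|\le R$ and the constraints $\mathcal L_k(w)\le\mathcal L_k(w_{\rm old})$, where the task losses depend only on the function computed by the network. Suppose that the feasible set $K$ satisfies Assumption 3.3.

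A cyclic shift of the units in the first hidden layer maps $K$ to itself. If $K$ has a weakly faithful reformulation with bounded $E$, then $K$ is contractible. By the Lefschetz fixed point theorem, the shift fixes some feasible $w$. All first-layer units of this network are identical, so it sees its input through a single linear form.

Thus no such reformulation exists unless a network of this collapsed form matches the old model on every protected task. This includes every description of $K$ in the original variables.

## 7 Conclusion and Discussion

We have classified the compact sets of positive reach that can satisfy the global regularity condition of the hinge exact penalty method while preserving approximate KKT points. The answer depends only on the homotopy type of the set.

The result has limits. The positive half is an existence theorem: it uses global knowledge of $K$, gives no useful bounds on $N$ or $\delta$, and produces a non-smooth constraint. The negative half shows that (R) cannot be arranged. It does not show that penalty methods fail in practice, since the offending stationary points may be saddles that an algorithm avoids. For the excluded sets, it motivates analyses based on local or second-order conditions. We leave open which sets admit faithful reformulations by smooth equality constraints of uniformly full rank.

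## A Technical Lemmas

*Proof of Lemma 3.2.* Let $T=\operatorname{prox}_{\theta P}$ with $\theta=1/(2\rho)$. This map is continuous and fixes $E$ pointwise. If $Tz\notin E$, then (R) gives $\|Tz-z\|\ge\theta\delta$, and hence $P(Tz)\le P(z)-\theta\delta^2/2$.

It follows that $T^jz\in E$ once $j>2P(z)/(\theta\delta^2)$. The limit of $T^j$ agrees locally with a fixed iterate, so it is a continuous retraction of $\mathbb R^n$ onto $E$. Hence $E$ is nonempty and contractible.

For $0<\delta'<\delta$, any minimizer of $P(\cdot)+\delta'\|\cdot-z\|$ lies in $E$, by (R). This gives $P\ge\delta\operatorname{dist}(\cdot,E)$. The Fréchet subdifferential of the distance function at $z\in E$ is $\mathcal N_E(z)\cap\mathbb B$ (Rockafellar & Wets, 1998, Example 8.53), which proves the first inclusion. The second holds because $P$ vanishes on $E$. ∎

*Proof of Lemma 4.3.* Let $a=\operatorname{dist}(\cdot,W)$. Take $z,z'$ within distance $3r/4$ of $W$, with nearest points $w,w'$. Put $n=(z-w)/a(z)$, or $n=0$ if $z\in W$. By (3) and $\|w'-w\|\le4\|z'-z\|$,

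$$a(z')\ge\langle n,z'-w'\rangle\ge a(z)+\langle n,z'-z\rangle-\frac8r\|z'-z\|^2 .$$

The function $a$ is $1$-Lipschitz, and $\phi_r$ is nondecreasing with bounded first and second derivatives. So $\phi_r\circ a$ is locally weakly convex on $\{a<3r/4\}$, with a fixed constant. It is constant on $\{a>r/2\}$. Since convexity is a local property, the claim follows. ∎

*Proof of Lemma 5.4.* Take $D\ge\max\{d+3,\,2\dim M+3,\,6\}$. The reach of $K$ is unchanged in $\mathbb R^D$.

Let $a=\operatorname{dist}(\cdot,K)$. Choose a mollification $\tilde a$ with $|\tilde a-a|\le r/100$ everywhere and $\|\nabla\tilde a-\nabla a\|\le1/2$ on $\{r/16\le a\le r/4\}$. Put $B=\{\tilde a\le r/8\}$.

Each normal segment of length $r/4$ from $K$ crosses $\partial B$ exactly once, and transversally. This gives the first property. It also shows that $B$ deformation retracts to $K$, and that $B\setminus K$ deformation retracts to $\partial B$.

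The set $K$ lies in a subspace of codimension at least three. By general position, $B\setminus K$ is connected and its inclusion in $B$ is an isomorphism on $\pi_1$. The same therefore holds for $\partial B$.

By Whitney's theorem, a homotopy equivalence $M\to\operatorname{int}B$ is homotopic to an embedding. Let $\mathcal D\subset\operatorname{int}B$ be a closed tubular neighborhood of its image, and put $Z=B\setminus\operatorname{int}\mathcal D$.

Since $M$ has codimension at least three, $\partial\mathcal D$ and $Z$ are connected, and their inclusions in $B$ are isomorphisms on $\pi_1$. So both boundary components of $Z$ have the same fundamental group as $Z$. Excision in the universal cover of $B$ gives
$$H_*(\tilde Z,\widetilde{\partial\mathcal D})=H_*(\tilde B,\tilde{\mathcal D})=0 .$$
Thus $\partial\mathcal D\hookrightarrow Z$ is a homotopy equivalence. By Poincaré duality with group-ring coefficients, so is $\partial B\hookrightarrow Z$.

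By (T3) and (T4), the h-cobordism $Z$ is a product. Hence $B$ is diffeomorphic to $\mathcal D$. ∎

## B Proof of Proposition 5.3

The case of a point is trivial. Let $M=\Gamma\backslash G\subset\mathbb R^D$ with $n=\dim G\ge1$.

Let $\lambda\ge2$ be a parameter, fixed in Step 3, and put $\mu=\lambda^3$. A constant is *absolute* if it depends only on $G$ and on the basis chosen below. It is *uniform* if it may also depend on $\lambda$. Neither kind depends on the scale $k$ or on the parameter $\tau$ introduced below. Derivative bounds refer to each fixed order at least one.

**Step 1: a sequence of metrics.** Choose a basis $X_1,\dots,X_n$ of the Lie algebra and weights $w_i\in\{1,\dots,\bar w\}$ such that the $j$-th term of the lower central series is spanned by the $X_i$ with $w_i\ge j$.

For $k\ge0$, let $d_k$ be the left-invariant Riemannian distance for which the frame $X_i^k=\mu^{kw_i}X_i$ is orthonormal. Then

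$$\mu^{-\bar w}d_k\le d_{k+1}\le\mu^{-1}d_k.\tag{6}$$

A structure constant $c_{ij}^l$ can be nonzero only if $w_l\ge w_i+w_j$. In the $k$-th frame it is multiplied by $\mu^{k(w_i+w_j-w_l)}\le1$.

Use the charts $\xi\mapsto g\exp(\sum_i\xi_iX_i^k)$, centered at $g\in G$. By the Baker–Campbell–Hausdorff formula, the group law is polynomial in these charts, with absolutely bounded degree and coefficients. The same holds for the unipotent matrix expressing the frame in a chart, and for its inverse.

Cutting a path into short pieces and multiplying shows that the $d_k$-ball of radius $R$ about $g$ lies in a chart ball whose radius depends only on $R$ and $G$. On a chart ball, $d_k$ is comparable to Euclidean distance, and derivative bounds in the frame and in the chart are equivalent. The constants depend only on the radius and $G$. In particular, the size of a $1$-separated subset of a $d_k$-ball is bounded in terms of its radius and $G$.

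**Step 2: a map for each scale.** Put $R=\mu^{\bar w}$. Fix a smooth, compactly supported function $\vartheta:\mathbb R^n\to[0,1]$ that equals one on a chart ball containing the unit $d_k$-ball for every $k$. Its support lies in the $d_k$-ball of some absolute radius $R_0\ge1$.

Choose a maximal $1$-separated set in $(G,d_k)$. Color its points so that points of equal color are more than $R+2R_0$ apart. By Step 1, greedy coloring uses at most a uniform number $J$ of colors.

For each chosen point $q$, let $\xi_q$ be the coordinates of the chart centered at $q$, and put
$$\varphi_q=\vartheta(\xi_q)\,(1,\xi_q)\in\mathbb R^{n+1}.$$
Define $f_k:G\to V=(\mathbb R^{n+1})^J$ by summing the $\varphi_q$ of each color in that color's block, and then subtracting the value at the identity.

At each point, an absolutely bounded number of the $\varphi_q$ are nonzero. So $f_k$ has absolutely bounded derivatives in the $k$-th frame, and for an absolute $C_0$,

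$$\|f_k\|\le C_0,\qquad\|f_k(g)-f_k(g')\|\le C_0\min\{d_k(g,g'),1\}.\tag{7}$$

There is also an absolute $c_0>0$ such that

$$\|f_k(g)-f_k(g')\|\ge c_0\min\{d_k(g,g'),1\}\quad\text{if }d_k(g,g')\le R.\tag{8}$$

To prove (8), choose $q$ within distance one of $g$, and put $\xi=\xi_q(g)$ and $\xi'=\xi_q(g')$. No other point of the same color contributes at $g$ or $g'$. The difference in that block is
$$\big(1-\vartheta(\xi'),\ \xi-\vartheta(\xi')\xi'\big).$$
If $\vartheta(\xi')=0$, its norm is at least one. Otherwise $\xi'$ lies in the support of $\vartheta$, and
$$\|\xi-\xi'\|\le\|\xi-\vartheta(\xi')\xi'\|+(1-\vartheta(\xi'))\|\xi'\| .$$
The right side is at most an absolute multiple of that norm. Step 1 now gives (8).

**Step 3: embeddings.** Let $\iota_j:V\to V\oplus V$ be the inclusion of the first summand for even $j$, and of the second for odd $j$. For $\tau\in[0,1]$, define

$$U_{k,\tau}=\tau\,\iota_kf_k+\sum_{j>k}\lambda^{j-k}\iota_jf_j,\qquad U_k=U_{k,1}.$$

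Note that $U_{k,0}=\lambda U_{k+1}$. In the $k$-th frame, the derivatives of the $j$-th term are $O((\lambda/\mu)^{j-k})$, and every term vanishes at the identity. So the series defines a smooth map with absolutely bounded derivatives.

We claim that, for $\lambda\ge6C_0/c_0$,

$$\|U_k(g)-U_k(g')\|\ge\tfrac{c_0}2\min\{d_k,1\},\qquad\|U_{k,\tau}(g)-U_{k,\tau}(g')\|\ge\tfrac{c_0}2\min\{d_{k+1},1\},\tag{9}$$

where all distances are between $g$ and $g'$.

Put $k_0=k$ for the first inequality and $k_0=k+1$ for the second. Let $l\ge k_0$ be minimal with $d_{l+1}\le1$, and put $\Delta=\min\{d_l,1\}$. By (6), $d_l\le R$ and $d_{l+1}\le\Delta$. Also $\Delta=1$ if $l>k_0$. Consider the summand of $V\oplus V$ that contains the $l$-th term.

- The term $j=l$ contributes at least $c_0\lambda^{l-k}\Delta$, by (8).
- Terms with $j\le l-2$ occur only if $l\ge k+2$, and then $\Delta=1$. By (7), they contribute at most $C_0\lambda^{l-k}\sum_{i\ge1}\lambda^{-2i}\le C_0\lambda^{l-k-1}\Delta$.
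- For $j=l+2i$ with $i\ge1$, we have $d_j\le\mu^{1-2i}\Delta$. These terms contribute at most $C_0\lambda^{l-k}\Delta\sum_{i\ge1}\lambda^{3-4i}\le2C_0\lambda^{l-k-1}\Delta$.

The difference therefore has norm at least $\frac{c_0}2\lambda^{l-k}\Delta$, which proves (9). Since $l\to\infty$ as $g'\to\infty$ for fixed $g$, the maps are proper embeddings.

Write $W_k=U_k(G)$ and $W_{k,\tau}=U_{k,\tau}(G)$. Federer's criterion shows that $W_k$ has reach at least an **absolute** constant $r_0\in(0,1]$. Indeed, for pairs with $d_k\le1$, Taylor's formula bounds the distance of the chord from the tangent space by $O(d_k^2)$, and (9) applies. For the other pairs, (9) bounds the length of the chord from below. Using (6), the same argument shows that $W_{k,\tau}$ has reach at least a uniform constant $r_1\in(0,1]$.

Now fix $\lambda\ge\max\{2,6C_0/c_0\}$ so large that

$$\lambda r_0/8>C_0+1.\tag{10}$$

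For each of these embeddings $U$, consider points $z$ whose distance to the image is at most three quarters of the stated reach. At the nearest point, (3) shows that the Hessian of $\xi\mapsto\frac12\|z-U(\xi)\|^2$ is at least $\frac14DU^\top DU$. By (9) and the implicit function theorem, the parameter $g\in G$ of the nearest point depends smoothly on $z$ and $\tau$, with uniformly bounded derivatives.

**Step 4: passing between consecutive scales.** Put
$$a_k=\operatorname{dist}(\cdot,W_k),\qquad a_k'=\operatorname{dist}(\cdot,\lambda W_{k+1}).$$
By (7), $|a_k-a'_k|\le C_0$.

Let $g_\tau(z)$ be the parameter of the point of $W_{k,\tau}$ nearest to $z$. Multiply the vector field $\iota_kf_k(g_\tau(z))$ by a fixed smooth cutoff of $\operatorname{dist}(z,W_{k,\tau})$ that equals one near zero and vanishes beyond $r_1/2$. The resulting time-dependent field has uniformly bounded derivatives. The curves $\tau\mapsto U_{k,\tau}(g)$ are among its integral curves.

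Its flow from $\tau=1$ to $\tau=0$ is a diffeomorphism $\Psi$ with $\Psi(W_k)=\lambda W_{k+1}$. It is the identity on $\{a_k'\ge C_0+1\}$. By Grönwall's inequality, $\Psi$ and $\Psi^{-1}$ have uniformly bounded derivatives.

For $w\in W_k$ and a unit normal $\nu$ at $w$, consider
$$\chi(t)=a_k'\big(\Psi(w+t\nu)\big)^2 .$$
Near zero, $\chi$ is smooth with uniformly bounded third derivative. It satisfies $\chi(0)=0$ and $\chi(t)\ge ct^2$ for a uniform $c>0$, because $\Psi^{-1}$ is Lipschitz. Hence $\chi'(0)=0$ and $\chi''(0)\ge2c$. So $\chi$ is increasing on $[0,t_0]$ for a uniform $t_0\in(0,r_0/4]$.

We next stretch this interval to an absolute length. Choose an increasing diffeomorphism $\sigma$ of $[0,\infty)$ that is linear near zero, has $\sigma(r_0/2)=t_0$, and is the identity beyond $2r_0/3$. Define
$$S(w+t\nu)=w+\sigma(t)\nu\quad\text{for }0\le t<r_0,$$
and let $S$ be the identity elsewhere. Both $S$ and $S^{-1}$ have uniformly bounded derivatives.

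Put $b_k=a_k'\circ\Psi\circ S$. It has three properties.

- **(B1)** We have $b_k=a_k'$ wherever $a_k'\ge C_0+1$.
- **(B2)** On $\{a_k\ge r_0/8,\ a_k'<\lambda r_0/8\}$, we have $b_k<\lambda r_0/8$. There $b_k$ is smooth with uniformly bounded derivatives, and $\|\nabla b_k\|\ge\kappa$ for a uniform $\kappa>0$.
- **(B3)** We have $\langle\nabla b_k,\nabla a_k\rangle\ge0$ on $\{0<a_k\le r_0/2\}$.

Property (B1) holds because $a_k\ge1$ on that set, so both $S$ and $\Psi$ fix it pointwise. By (10), $\Psi\circ S$ therefore preserves $\{a'_k<\lambda r_0/8\}$. It is also uniformly bi-Lipschitz and maps $W_k$ onto $\lambda W_{k+1}$, so $b_k$ is uniformly bounded below on the set in (B2). In that range of values, $a_k'$ is smooth with unit gradient and uniformly bounded derivatives. This proves (B2). Property (B3) follows from the monotonicity of $\chi$.

**Step 5: a regular penalty for $W_0$.** Let $\phi=\phi_{r_0}$. Let $\omega$ be smooth and nondecreasing, equal to zero on $[0,r_0/8]$ and to one on $[r_0/4,\infty)$. Put $\alpha_k(z)=a_k(z/\lambda^k)$, and define

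$$P=\sum_{k\ge-1}T_k,\qquad T_{-1}=\phi(\alpha_0),\qquad T_k(z)=\lambda^{k+1}\,\omega(\alpha_k(z))\,\phi\Big(\frac{b_k(z/\lambda^k)}\lambda\Big)\quad(k\ge0).$$

Since $0\in W_k$, we have $\alpha_k(z)\le\|z\|/\lambda^k$. The sum is therefore locally finite.

Note that $a_k'(z/\lambda^k)=\lambda\alpha_{k+1}(z)$. By (10) and (B1), for $k\ge0$,

$$\alpha_{k+1}(z)\ge r_0/8\ \Longrightarrow\ \alpha_k>1\text{ and }T_k=\lambda^{k+1}\phi(\alpha_{k+1})\text{ near }z.\tag{11}$$

If $\alpha_0(z)<r_0/8$, then (11) shows that all $\alpha_k$ are below $r_0/8$ near $z$. In this case $P=a_0$ near $z$. It follows that the zero set of $P$ is $W_0$, and that $P$ has unit gradient on $\{0<a_0<r_0/8\}$.

Otherwise, let $k$ be the largest index with $\alpha_k(z)\ge r_0/8$. By (11), near $z$ the terms $T_j$ vanish for $j>k$ and are constant for $j\le k-2$, while $T_{k-1}=\lambda^k\phi(\alpha_k)$. By (B2), $\lambda\phi(b_k/\lambda)=b_k$. So in the variable $y=z/\lambda^k$, we have locally

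$$P=\text{const}+\lambda^k\big[\phi(a_k(y))+\omega(a_k(y))\,b_k(y)\big],$$

and therefore

$$\nabla P=\big(\phi'(a_k)+\omega'(a_k)b_k\big)\nabla a_k+\omega(a_k)\nabla b_k .$$

The first term is absent when $a_k\ge r_0/2$. There are two cases.

- If $a_k\le r_0/4$, then (B3) gives $\langle\nabla P,\nabla a_k\rangle\ge1$.
- If $a_k>r_0/4$, then $\omega(a_k)=1$, and the two terms have nonnegative inner product by (B3). Hence $\|\nabla P\|\ge\|\nabla b_k\|\ge\kappa$.

This proves (R). The same local formula bounds the gradient uniformly and the Hessian by $O(\lambda^{-k})$. Together with Lemma 4.3 near $W_0$, this shows that $P$ is Lipschitz and weakly convex.

**Step 6: returning to $M$.** Let $p:G\to M\subset\mathbb R^D$ be the covering map. It is invariant under left translation by $\Gamma\cap G$, which is cocompact. So its derivatives in the frame $X_i^0$ are bounded, and so is the inverse of its differential.

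Let $g(s)$ be the parameter of the point of $W_0$ nearest to $s$. Define
$$\bar p(s)=\big(1-\omega(a_0(s))\big)\,p(g(s)),$$
extended by zero outside $\{a_0<r_0/2\}$. This map is smooth with bounded derivatives, and $\bar p\circ U_0=p$.

As in Lemma 5.2(ii), for large $A$ the function
$$AP(s)+\|u-\bar p(s)\|$$
is a Lipschitz regular penalty. Its zero set is $\{(p(g),U_0(g)):g\in G\}$, which projects onto $M$.

It remains to verify (5). Given $g\in G$ and $y\in M$, join $p(g)$ to $y$ by a path in $M$ of length $O(\|y-p(g)\|)$. Its lift starting at $g$ has $d_0$-length of the same order. Since $U_0$ is Lipschitz for $d_0$, the endpoint of the lift gives the point required in (5). ∎
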